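# Approximating the Set Partitioning Bound of the Capacitated Vehicle Routing Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dollevoet, Munari and Spliet proved that the set partitioning bound of the capacitated vehicle routing problem (CVRP) is NP-hard to compute, and deduced that no compact formulation is strongest if $P\neq NP$. We show that this bound is at least as hard to approximate as the optimal value of the metric traveling salesman problem (TSP), up to an arbitrarily small loss in the ratio. This holds even for unit demands and symmetric metric costs. In particular, finding a lower bound within any constant factor below $111/110$ of it is NP-hard.

The reduction also applies to linear and semidefinite formulations in which the costs enter only through the objective. With a recent TSP result of Pelleriti and Pokutta, it shows that such a formulation needs size $2^{\Omega(k)}$ to guarantee a factor $1.004$, where $k$ is the largest number of customers on a route. Conversely, for $n$ customers with metric costs and arbitrary demands, size $2^{O(k)}n^{O(1/\varepsilon)}$ suffices for a factor $1+\varepsilon$. It follows, without any complexity assumption, that there is neither a strongest compact nor a strongest pseudo-compact formulation of this kind.

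## 1 Introduction

In the capacitated vehicle routing problem (CVRP), identical vehicles of limited capacity leave a depot to serve a set of customers, and the total travel cost is minimized. Exact algorithms depend on good lower bounds. The usual point of reference is the LP bound of the set partitioning formulation of Balinski and Quandt (1964), called the set partitioning bound. This formulation has a variable for every elementary route, and its pricing problem is strongly NP-hard (Spliet 2023). In practice it is therefore often replaced by a compact formulation or a route relaxation, see Baldacci et al. (2011) and Letchford and Salazar-González (2019).

Dollevoet et al. (2020) explain why such replacements must lose something. They prove that computing the set partitioning bound is NP-hard. Using their $p$-step formulations, they conclude that no compact formulation is strongest if $P\neq NP$, and they conjecture the same for pseudo-compact formulations. The journal version (Dollevoet et al. 2026) credits Anton Kleywegt with suggesting a proof of strong NP-hardness, so we do not regard strong NP-hardness as new.

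Related results are known in two other settings. The dual of the set partitioning LP is a cost sharing problem (Caprara and Letchford 2010). For a single vehicle, deciding whether the full cost can be shared is NP-hard (Okamoto 2004), also for metric costs (Bläser and Shankar Ram 2008). Furthermore, You (2026) gives instances on which the ng-route relaxation needs exponentially many states to come close to the set partitioning bound. These results concern exact computation or one particular relaxation. They leave open whether compact formulations can come within every factor $1+\varepsilon$ of the bound on metric instances.

We show that they cannot. From a metric traveling salesman problem (TSP) with optimal value $\tau$ and minimum spanning tree length $M$, we construct for every $L$ a metric CVRP instance with unit demands. Its set partitioning bound and its optimal value are both exactly $L\tau+M$. Since $M\le\tau$, the second term is negligible for large $L$. Thus any hardness ratio for the value of the metric TSP carries over to the set partitioning bound with arbitrarily small loss. The construction nests scaled copies of the TSP instance, with scale factors taken from the spanning tree cost allocation of Bird (1976). With the TSP result of Nagda et al. (2025), we obtain NP-hardness for every factor below $111/110$.

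The construction is also an affine reduction in the sense of Braun et al. (2019). It therefore applies to the size of formulations in which costs appear only in the objective. Exact linear formulations of the TSP have exponential size (Fiorini et al. 2015, Rothvoss 2017), and Pelleriti and Pokutta (2026) recently extended this to approximate linear and semidefinite formulations. We deduce that no pseudo-compact formulation guarantees a constant factor below $1.0088$ relative to the set partitioning bound. The numerical constants come from these works on the TSP. Our contribution is the transfer, which applies equally to any later improvement of them.

We also determine the route length at which the difficulty begins. With at most $k$ customers per route, the factor $1.004$ requires size $2^{\Omega(k)}$. For metric costs and arbitrary demands, we attain every fixed factor above one with size $2^{O(k)}$ times a polynomial. The threshold for compactness is therefore $k=\Theta(\log n)$. These constructions adapt color coding (Alon et al. 1995), which Kaibel et al. (2012) used for extended formulations, and the enumeration of large items familiar from knapsack formulations (Bienstock 2008).

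Together, the results strengthen the theorem of Dollevoet et al. (2020) in three ways. The assumption $P\ne NP$ is removed. Pseudo-compact and semidefinite formulations are included, which proves their conjecture. Finally, each such formulation is beaten by a compact linear one by a universal constant factor, on some instance of every sufficiently large size.

Section 2 contains the definitions and the construction. Section 3 derives the results on LP bounds, and Section 4 lists open questions. The longer proofs are in the appendices.

## 2 A nested instance

We fix notation in Section 2.1 and define formulations and their size in Section 2.2. The instance behind all our hardness results is given in Section 2.3.

### 2.1 The capacitated vehicle routing problem

We follow the notation of Dollevoet et al. (2020). The customers are $N'=\{1,\dots,n\}$, and the nodes $0$ and $n+1$ represent the depot. The arc set $A$ contains all pairs $(i,j)$ of distinct nodes with $i\ne n+1$ and $j\neq0$, and arc $(i,j)$ has cost $c_{ij}\ge0$. The demands $q_i$ and the capacity $Q$ are integers with $1\le q_i\le Q$.

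A route is an elementary path from $0$ to $n+1$ that visits at least one customer and has total demand at most $Q$. A solution is a set of routes that visits every customer once. We write $z^*$ for the optimal value and $k$ for the largest number of customers on a route. For unit demands, $k=\min\{n,Q\}$.

An instance is *metric* if, after identifying $0$ with $n+1$, its costs are symmetric and satisfy the triangle inequality. Locations may coincide.

With $c_r$ the cost of route $r$, the set partitioning bound is

$$z_{SP}=\min\Big\{\sum_r c_rx_r:\ \sum_{r\ni i}x_r=1\ \ \forall i\in N',\ x\ge0\Big\}.\tag{1}$$

For $\beta\ge1$, we say that a number $z$ is *within a factor $\beta$ of the set partitioning bound* if $z_{SP}/\beta\le z\le z^*$. Valid lower bounds that exceed $z_{SP}$ are thus allowed.

### 2.2 Formulations

Only the continuous relaxation of a formulation matters here. A *formulation* $F$ assigns to all data $(n,q,Q)$ a convex set in $\mathbb R^A$ that contains the arc-flow vector $\theta$ of every solution. Its bound $z_F$ is the infimum of $c^\top\theta$ over this set, so $z_F\le z^*$.

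The formulation is *linear* if the set is an affine image of a polyhedron, and its *size* is then the number of inequalities. It is *semidefinite* if the set is an affine image of the solutions of a linear matrix inequality, and its size is then the order of the matrix. Equations are not counted. We call $F$ *compact* if its size is polynomial in $n$, and *pseudo-compact* if its size is polynomial in $n$ and $Q$.

The constraints may depend on $(n,q,Q)$ in any way, but not on the costs. Bounds that use the costs in other ways, such as ng-routes with distance-based neighborhoods, are covered by Section 3.1 whenever they can be computed in pseudo-polynomial time. Intersecting two formulations adds their sizes and gives a bound at least as large as both.

The $p$-step formulation of Dollevoet et al. (2020) is an example. A $p$-step $r$ consists of an elementary path with total demand $q(r)$ and a prior demand $0\le d_r\le Q-q(r)$. The path has exactly $p$ arcs, or it starts at $0$ and has at most $p$ arcs. Let $R_i^+$ and $R_i^-$ contain the $p$-steps that start and end at $i$, respectively. Give finitely many $p$-steps values $x_r\ge 0$, and let $\theta$ be the resulting arc flow. The bound $z_p$ is the minimum of $c^\top\theta$ subject to

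$$\sum_j\theta_{ij}+\sum_j\theta_{ji}=2\qquad\forall i\in N',\tag{2}$$

$$\sum_{r\in R_i^+}x_r=\sum_{r\in R_i^-}x_r\qquad\forall i\in N',\tag{3}$$

$$\sum_{r\in R_i^+}(d_r+q_i)x_r=\sum_{r\in R_i^-}(d_r+q(r))x_r\qquad\forall i\in N'.\tag{4}$$

They show that this formulation has a compact version for each fixed $p$, and that $z_p=z_{SP}$ for $p\ge n+1$. Any formulation below becomes an exact mixed integer program when it is intersected with the 1-step formulation and $\theta$ is required to be binary.

### 2.3 Construction

Consider a TSP instance with cities $\{o\}\cup W$, where $|W|=m\ge2$, and a metric $\delta$ that is positive between distinct cities. Let $\tau$ be the length of a shortest tour and $M$ the length of a minimum spanning tree, so that $M\le\tau\le2M$. Root this tree at $o$. For $v\in W$, let $\mu_v$ be the length of the edge from $v$ to its parent, divided by $M$. The numbers $\mu_v$ sum to one.

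For a word $u=u_1\cdots u_j$ over $W$, put $\mu(u)=\mu_{u_1}\cdots\mu_{u_j}$. The empty word has weight one. For every $j$,

$$\sum_{|u|=j}\mu(u)=1.\tag{5}$$

For $\ell\ge0$, define a graph $G_\ell$ whose vertices are the words of length at most $\ell$. Its *root* is the empty word and its *leaves* are the words of length $\ell$. For each word $u$ with $|u|<\ell$, it contains a complete graph on $\{u\}\cup\{uv:v\in W\}$, called the *block* of $u$. In this block, $u$ represents the city $o$ and $uv$ represents the city $v$. The edge lengths are those of $\delta$ multiplied by $\mu(u)$. Thus $G_{\ell+1}$ consists of the TSP instance with a copy of $G_\ell$, scaled by $\mu_v$, attached at each $v\in W$.

Let $L\ge1$ and $n,Q\ge m^L$. The *nested instance of depth $L$* is defined as follows.

1. The depot is a new vertex, joined to the root of $G_L$ by an edge of length $M/2$.
2. There is one customer at each of the $m^L$ leaves. Any remaining customers are located at the depot.
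3. All demands are one, the capacity is $Q$, and the costs are shortest path distances.

**Proposition 1.** *For every tour $T$ there is a solution $\theta^T$ of the nested instance, which does not depend on $\delta$, with cost $L\delta(T)+M$. Moreover,*
$$z_{SP}=z^*=L\tau+M.$$

Appendix A contains the proof. The idea is to give leaf $u$ the dual price $(L\tau+M)\mu(u)$. A route that skips a city in some block saves at most twice the length of the scaled tree edge of that city. However, it loses access to all leaves below that city, and their net value is at least as large as this saving. In this way the cost of reaching a block makes a complete tour of it optimal, and only the top block needs the help of the depot edge.

**Corollary 2.** *Let $\alpha\ge1$ and $1\le\beta\le\alpha(L+1)/(L+\alpha)$. If $z\ge z_{SP}/\beta$ for the nested instance of depth $L$, then $(z-M)/L\ge\tau/\alpha$.*

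*Proof.* By Proposition 1 and $M\le\tau$,
$$z-M\ \ge\ \frac{L\tau}{\beta}-\Big(1-\frac1\beta\Big)M\ \ge\ \Big(\frac{L+1}{\beta}-1\Big)\tau\ \ge\ \frac{L\tau}{\alpha}.\qquad\square$$

## 3 LP bounds

Sections 3.1 and 3.2 give the hardness results for algorithms and for formulations. Section 3.3 provides matching formulations for short routes. We combine these in Section 3.4 to rule out a strongest formulation, and in Section 3.5 we compare the set partitioning bound with the two-index bound.

### 3.1 Hardness of approximation

**Proposition 3.** *Let $1\le\beta<\alpha$ be constants. Suppose that a pseudo-polynomial time algorithm finds a number within a factor $\beta$ of the set partitioning bound for every metric instance with unit demands and integer costs. Then a number in $[\tau/\alpha,\tau]$ can be found in polynomial time for every metric TSP instance.*

*Proof.* Coinciding cities can be merged, so Section 2.3 applies. Fix $L$ with $1/\beta-2/L\ge1/\alpha$. Construct the nested instance with $n=Q=m^L$, which takes polynomial time.

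Let $\eta=M/(n+1)$ and replace each cost $c_{ij}$ by $\lceil c_{ij}/\eta\rceil$. Rounding up preserves the triangle inequality. All locations lie on one route of cost $L\tau+M\le(2L+1)M$, so the new costs are at most $(2L+1)(n+1)$. The assumed algorithm therefore runs in polynomial time. Let $z$ be its output.

Multiplied by $\eta$, each new cost exceeds the old cost by an amount between $0$ and $\eta$. The optimal route has $n+1$ arcs. Hence
$$\frac{L\tau+M}{\beta}\le\eta z\le L\tau+M+(n+1)\eta=L\tau+2M.$$
The number $(\eta z-2M)/L$ is thus at most $\tau$ and at least $(1/\beta-2/L)\tau\ge\tau/\alpha$. $\square$

The gap reduction of Nagda et al. (2025) shows that finding a number in $[\tau/\alpha,\tau]$ is NP-hard for every constant $\alpha<111/110$. This improves the ratio $117/116$ of Chlebík and Chlebíková (2022), and gives the following.

**Corollary 4.** *For every constant $1\le\beta<111/110$, finding a number within a factor $\beta$ of the set partitioning bound is strongly NP-hard, even for metric instances with unit demands.*

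Proposition 8 and Corollary 9 of Dollevoet et al. (2020) follow from the case $\beta=1$.

### 3.2 Size of formulations

For the TSP we use the model of Braun et al. (2019). An *$\alpha$-formulation* of the metric TSP on a fixed set of cities consists of a polyhedron or a set defined by a linear matrix inequality, a point $y^T$ in this set for every tour $T$, and an affine function $\Lambda_\delta$ for every metric $\delta$. It is required that $\Lambda_\delta(y^T)=\delta(T)$ for all $T$, and that $\Lambda_\delta\ge\tau/\alpha$ on the whole set. Size is measured as in Section 2.2.

**Proposition 5.** *Let $\alpha$, $\beta$ and $L$ be as in Corollary 2, and let $m\ge2$ and $n,Q\ge m^L$. Suppose that a linear or semidefinite formulation $F$ satisfies $z_F\ge z_{SP}/\beta$ on all metric instances with $n$ unit demands and capacity $Q$. Then the metric TSP on $m+1$ cities has an $\alpha$-formulation of the same type and size.*

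*Proof.* Take the set whose image under an affine map $y\mapsto\theta(y)$ defines $F$ for these data. For each tour $T$, choose a point $y^T$ in it with $\theta(y^T)=\theta^T$. Neither the set nor these points depend on $\delta$.

Given $\delta$, let $c$ be the cost vector of the nested instance and define
$$\Lambda_\delta(y)=\frac{c^\top\theta(y)-M}{L}.$$
Proposition 1 gives $\Lambda_\delta(y^T)=\delta(T)$. Every feasible $y$ satisfies $c^\top\theta(y)\ge z_F\ge z_{SP}/\beta$, so $\Lambda_\delta(y)\ge\tau/\alpha$ by Corollary 2. $\square$

We combine this with the following result, which holds already for distances in $\{1,2\}$.

**Proposition 6** (Pelleriti and Pokutta 2026, Main Theorem 5). *There are a constant $\kappa>0$ and an integer $m_0\ge2$ such that, for $m\ge m_0$, every linear or semidefinite $1.0088$-formulation of the metric TSP on $m+1$ cities has size at least $e^{\kappa(m+1)}$.*

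**Corollary 7.** *For every $1\le\beta<1.0088$ there is an integer $L$ with the following property. Let $k=\min\{n,Q\}\ge m_0^L$. Every linear or semidefinite formulation with $z_F\ge z_{SP}/\beta$ on all metric instances with $n$ unit demands and capacity $Q$ has size at least $\exp(\kappa k^{1/L})$. For $\beta\le1.004$ one can take $L=1$.*

*Proof.* Put $\alpha=1.0088$. The quantity $\alpha(L+1)/(L+\alpha)$ exceeds $1.004$ for $L=1$ and tends to $\alpha$ as $L$ grows. Choose $L$ such that it is at least $\beta$, and apply Propositions 5 and 6 with $m=\lfloor k^{1/L}\rfloor$. $\square$

### 3.3 Formulations for short routes

The exponential dependence on $k$ in Corollary 7 can be matched up to the constant in the exponent, also for arbitrary demands.

**Proposition 8.** *For every integer $t\ge2$ there is a linear formulation $F_t$ of size $2^{O(k)}n^{t+3}$ such that*
$$\Big(1-\frac1t\Big)z_{SP}\le z_{F_t}\le z_{SP}$$
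*on all metric instances. For unit demands, $z_{F_t}=z_{SP}$.*

The proof is given in Appendix B. We enumerate the $t$ largest demands on a route and round the others. A path admitted after rounding may be overloaded, but it becomes feasible when any one of these $t$ customers is omitted.

If the size may depend on $Q$, no rounding is needed, and the same method reproduces the $p$-step bound.

**Proposition 9.** *For every $p\ge1$ there is a linear formulation of size $2^{O(p)}n^5Q^2$ whose bound equals $z_p$ on all instances.*

We prove this in Appendix C. These two propositions and Corollary 7 determine the following thresholds.

**Corollary 10.** *Fix $1<\beta\le1.004$, and let $K(n)$ be an integer function with $1\le K(n)\le n$. The following statements are equivalent.*

1. *$K(n)=O(\log n)$.*
2. *Some compact linear formulation satisfies $z_F\ge z_{SP}/\beta$ on all metric instances with $k\le K(n)$.*
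3. *Some pseudo-compact linear formulation satisfies $z_F\ge z_{K(n)+1}$ on all instances.*
4. *Some pseudo-compact linear or semidefinite formulation satisfies $z_F\ge z_{SP}/\beta$ on all metric instances with unit demands and $Q=K(n)$.*

*Proof.* Assume statement 1. Choose $t$ with $t/(t-1)\le\beta$, and use $F_t$ if $k\le K(n)$ and the 1-step formulation otherwise. This proves statement 2. Proposition 9 proves statement 3.

Statement 2 clearly implies statement 4. To see that statement 3 does too, consider unit demands and $p=Q+1$. A $p$-step starting at a customer would visit at least $p>Q$ customers, so there is none. By (3), no $p$-step with positive value ends at a customer. Only paths from $0$ to $n+1$ remain, and these include all routes. Hence $z_p=z_{SP}$.

Finally, assume statement 4. As $Q\le n$, the size on these instances is at most $n^d$ for a constant $d$ and all $n\geq2$. By Corollary 7, either $K(n)<m_0$ or $e^{\kappa K(n)}\le n^d$. This gives statement 1. $\square$

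### 3.4 No strongest compact or pseudo-compact formulation

A formulation is *strongest* in a class if, on every instance, its bound is at least that of every other formulation in the class.

**Proposition 11.** *Let $F$ be a pseudo-compact linear or semidefinite formulation.*

1. *There is a compact linear formulation $F'$ such that, for every sufficiently large $n$, some metric instance with $n$ unit demands has $z_{F'}>1.004\,z_F$.*
2. *For every $1\le\beta<1.0088$, there are a fixed $p$ and a metric instance with unit demands for which $z_p>\beta z_F$.*

*In particular, there is no strongest compact formulation and no strongest pseudo-compact formulation.*

*Proof.* There is a constant $d\geq1$ such that $F$ has size at most $n^d$ whenever the demands are one, $Q\le n$ and $n\ge2$.

For the first claim, let $K(n)=\lceil(d+1)\ln n/\kappa\rceil$. Let $F'$ be the formulation $F_2$ if $k\le K(n)$, and the 1-step formulation otherwise. It is compact by Proposition 8. For large $n$ we have $m_0\le K(n)\le n$ and $e^{\kappa K(n)}>n^d$. By Corollary 7, some metric instance with $n$ unit demands and $Q=K(n)$ has $z_F<z_{SP}/1.004$. On this instance, $z_{F'}=z_{SP}$.

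For the second claim, take $L$ from Corollary 7 and choose $n=Q\ge m_0^L$ with $\exp(\kappa n^{1/L})>n^d$. Some metric instance with these data has $z_F<z_{SP}/\beta$, while $z_p=z_{SP}$ for $p=n+1$. $\square$

The intersection of $F$ and $F'$ is never weaker than $F$, and it is compact whenever $F$ is. Every formulation in either class is therefore strictly dominated within its own class.

### 3.5 Comparison with the two-index formulation

The nested instance also gives an exact worst-case comparison when one vehicle can serve all customers. The subtour bound $h$ of a metric is the minimum cost of nonnegative edge values that put at least $2$ on every cut. Let $\gamma=\sup\tau/h$ be the integrality gap of the metric TSP. It is well known that $4/3\le\gamma\le3/2$, with the upper bound due to Wolsey (1980).

Let $z_{TI}$ be the LP bound of the undirected two-index formulation with all rounded capacity inequalities and an unlimited fleet. If $Q\ge\sum_iq_i$, this LP is the subtour LP with the added condition that each customer has degree $2$.

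**Proposition 12.** *The supremum of $z_{SP}/z_{TI}$ over metric instances with $Q\ge\sum_iq_i$ and nonzero costs equals $\gamma$.*

*Proof.* A single tour is feasible, so $z_{SP}\le z^*\le\gamma z_{TI}$.

For the converse, take a TSP instance with subtour bound $h$, and its nested instance with $n=Q=m^L$. Place an optimal subtour solution on every block and the value $2$ on the depot edge. Every cut splits a block or contains the depot edge, so it has value at least $2$. By (5), the cost is $Lh+M$.

We now use the parsimonious property of Goemans and Bertsimas (1993). It states that, for metric costs, the LP requiring value $2$ on all cuts that separate terminals keeps its optimal value when degree $2$ is imposed at terminals and degree $0$ elsewhere. With the depot and the leaves as terminals, this gives $z_{TI}\le Lh+M$. By Proposition 1,
$$\frac{z_{SP}}{z_{TI}}\ge\frac{L\tau+M}{Lh+M},$$
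which tends to $\tau/h$ as $L$ grows. $\square$

## 4 Conclusion and future research

Although the set partitioning bound is the value of a relaxation, it inherits the full approximation hardness of the metric TSP. Compact formulations with cost-independent constraints can approach it arbitrarily closely on metric instances precisely when routes have logarithmically many customers. No such formulation is strongest, even if pseudo-polynomial size and semidefinite constraints are allowed.

The best ratio attainable by a compact formulation remains unknown. In particular, we do not know whether binding capacities make the set partitioning bound strictly harder to approximate than the TSP. We also do not know whether the exponent $k^{1/L}$ in Corollary 7 can be made linear for every $\beta<1.0088$. Finally, the nested instances are in general not Euclidean, so our hardness results make no claim about instances in the plane.

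## References

Alon N, Yuster R, Zwick U (1995) Color-coding. *Journal of the ACM* 42(4):844–856.

Baldacci R, Mingozzi A, Roberti R (2011) New route relaxation and pricing strategies for the vehicle routing problem. *Operations Research* 59(5):1269–1283.

Balinski M, Quandt R (1964) On an integer program for a delivery problem. *Operations Research* 12(2):300–304.

Bienstock D (2008) Approximate formulations for 0-1 knapsack sets. *Operations Research Letters* 36(3):317–320.

Bird C (1976) On cost allocation for a spanning tree: a game theoretic approach. *Networks* 6(4):335–350.

Bläser M, Shankar Ram L (2008) Approximately fair cost allocation in metric traveling salesman games. *Theory of Computing Systems* 43:19–37.

Braun G, Pokutta S, Zink D (2019) Affine reductions for LPs and SDPs. *Mathematical Programming* 173:281–312.

Caprara A, Letchford A (2010) New techniques for cost sharing in combinatorial optimization games. *Mathematical Programming* 124:93–118.

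Chlebík M, Chlebíková J (2022) Weighted amplifiers and inapproximability results for travelling salesman problem. *Journal of Combinatorial Optimization* 43:1368–1390.

Dollevoet T, Munari P, Spliet R (2020) A p-step formulation for the capacitated vehicle routing problem. *Econometric Institute Report* EI-2020-01.

Dollevoet T, Munari P, Spliet R (2026) A p-step formulation for the capacitated vehicle routing problem. *Transportation Science* 60(1):87–100.

Fiorini S, Massar S, Pokutta S, Tiwary H, de Wolf R (2015) Exponential lower bounds for polytopes in combinatorial optimization. *Journal of the ACM* 62(2):17.

Goemans M, Bertsimas D (1993) Survivable networks, linear programming relaxations and the parsimonious property. *Mathematical Programming* 60:145–166.

Kaibel V, Pashkovich K, Theis D (2012) Symmetry matters for sizes of extended formulations. *SIAM Journal on Discrete Mathematics* 26(3):1361–1382.

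Letchford A, Salazar-González J (2019) The capacitated vehicle routing problem: stronger bounds in pseudo-polynomial time. *European Journal of Operational Research* 272:24–31.

Nagda A, Raghavan P, Thakurta A (2025) Reinforced generation of combinatorial structures: hardness of approximation. Preprint, arXiv:2509.18057.

Naor M, Schulman L, Srinivasan A (1995) Splitters and near-optimal derandomization. *Proceedings of FOCS*, 182–191.

Okamoto Y (2004) Traveling salesman games with the Monge property. *Discrete Applied Mathematics* 138(3):349–369.

Pelleriti N, Pokutta S (2026) Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence. Preprint, arXiv:2612.35578.

Rothvoss T (2017) The matching polytope has exponential extension complexity. *Journal of the ACM* 64(6):41.

Spliet R (2023) The complexity of the pricing problem of the set partitioning formulation of vehicle routing problems. *Operations Research* 71(5):1454–1457.

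Wolsey L (1980) Heuristic analysis, linear programming and branch and bound. *Mathematical Programming Study* 13:121–134.

You Z (2026) What should a column remember? An anatomy of the ng-route relaxation. Preprint, arXiv:2612.19839.

## A Proof of Proposition 1

We first bound what a closed walk can save by skipping cities. For $S\subseteq W$, write $\mu(S)=\sum_{v\in S}\mu_v$. Closed walks without edges are allowed throughout.

**Lemma 13.** *Let $R$ be a closed walk from $o$ in the TSP instance, and let $S$ be the set of cities of $W$ that it visits. Then*
$$\tau\le\delta(R)+2M(1-\mu(S)).$$

*Proof.* For each $v\in W\setminus S$, add to $R$ two copies of the tree edge from $v$ to its parent. The added length is $2M(1-\mu(S))$, and all degrees remain even. From any skipped city, the added edges lead up the tree to a city of $S\cup\{o\}$. The resulting multigraph is therefore connected and contains all cities. Shortcutting an Euler tour proves the claim. $\square$

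We can now prove the proposition, which we restate.

**Proposition 1.** *For every tour $T$ there is a solution $\theta^T$ of the nested instance, which does not depend on $\delta$, with cost $L\delta(T)+M$. Moreover, $z_{SP}=z^*=L\tau+M$.*

*Proof.* We first construct $\theta^T$, and then give a dual solution of (1) with value $L\tau+M$.

Let $T=(o,v_1,\dots,v_m,o)$. The solution $\theta^T$ has one route that visits all leaves in the lexicographic order induced by $v_1<\dots<v_m$. This route is feasible because $Q\ge m^L$. Each customer at the depot has its own route, of cost zero.

To evaluate the long route, note that the blocks meet only in cut vertices and are arranged as a tree. By the triangle inequality, a shortest path crosses each block on its way by a single edge. Two consecutive leaves have the form
$$u\,v_i\,v_m\cdots v_m\quad\text{and}\quad u\,v_{i+1}\,v_1\cdots v_1.$$
The shortest path between them ascends along copies of the edge $v_mo$, uses the copy of $v_iv_{i+1}$ in the block of $u$, and descends along copies of $ov_1$. The path from the depot to the first leaf uses the depot edge and copies of $ov_1$. The path from the last leaf back uses copies of $v_mo$ and the depot edge.

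The leaves below any word are consecutive in the order. Hence these paths together traverse each edge of $T$ exactly once in every block, and the depot edge twice. By (5), the cost is
$$M+\sum_{|u|<L}\mu(u)\delta(T)=M+L\delta(T).$$
With $Y=L\tau+M$, we obtain $z_{SP}\le z^*\le Y$.

For the reverse inequality, consider a closed walk $\Omega$ from the root of $G_\ell$. Let $\operatorname{len}(\Omega)$ be its length and $\mu(\Omega)$ the total weight of the distinct leaves of $G_\ell$ that it visits. We claim that
$$Y\mu(\Omega)-\operatorname{len}(\Omega)\le Y-\ell\tau\qquad\text{for }0\le\ell\le L.\tag{6}$$
For $\ell=0$, both sides equal $Y$.

Suppose that (6) holds for some $\ell<L$, and let $\Omega$ be a closed walk from the root of $G_{\ell+1}$. Its edges in the top block form a closed walk $R$ from $o$, which visits a set $S\subseteq W$. For $v\in S$, its edges in the copy of $G_\ell$ attached at $v$ form a closed walk from the root of that copy. Both lengths and leaf weights in that copy are scaled by $\mu_v$. For $v\notin S$, no vertex of the copy is visited. Applying (6) in each visited copy gives

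$$\begin{aligned}
Y\mu(\Omega)-\operatorname{len}(\Omega)
&\le (Y-\ell\tau)\mu(S)-\delta(R)\\
&=(Y-\ell\tau)-\big[\delta(R)+(Y-\ell\tau)(1-\mu(S))\big]\\
&\le(Y-\ell\tau)-\big[\delta(R)+2M(1-\mu(S))\big]\\
&\le Y-(\ell+1)\tau.
\end{aligned}$$

The third line uses $Y-\ell\tau\ge\tau+M\ge2M$, and the last uses Lemma 13. This proves (6).

Give the customer at leaf $u$ the price $Y\mu(u)$, and give the customers at the depot the price zero. By (5), the prices sum to $Y$. A route without leaves has total price zero.

For any other route $r$, replace each arc by a shortest path. The resulting walk uses the depot edge at least twice. Its other edges form a closed walk $\Omega$ from the root of $G_L$ that visits all leaves of $r$. By (6) with $\ell=L$, the total price of $r$ is at most
$$Y\mu(\Omega)\le\operatorname{len}(\Omega)+M\le c_r.$$
The prices are thus feasible for the dual of (1), and $z_{SP}\ge Y$. $\square$

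## B Proof of Proposition 8

We start with a weighted version of the color coding construction of Kaibel et al. (2012). A *path class* is specified by distinct nodes $s$ and $f$, a set $U\subseteq N'$ with nonnegative integer weights $w_i$, and integers $1\le j\le n$ and $b\ge0$. It consists of the elementary paths from $s$ to $f$ that visit exactly $j$ customers, all in $U$, with total weight $b$. Endpoints that are customers are counted. Let $\chi(P)\in\mathbb R^A$ denote the incidence vector of a path $P$.

**Lemma 14.** *The cone generated by the vectors $(1,\chi(P))$, for $P$ in a path class, is a linear image of a polyhedral cone with $2^{O(j)}n^3(b+1)$ inequalities.*

*Proof.* We may assume that the class is nonempty. A uniformly random coloring $\phi:N'\to\{1,\dots,j\}$ is injective on a given set of $j$ customers with probability $j!/j^j\ge e^{-j}$. There are at most $n^j$ such sets. By the union bound, some family of $\lfloor je^j\ln n\rfloor+1$ colorings contains an injective coloring for each of them. A family of size $2^{O(j)}\log n$ can also be constructed deterministically (Naor et al. 1995).

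For each coloring $\phi$ in the family, build a network with states $(i,C,a)$. Here $i$ is the current node, $C$ is the set of colors used, and $a\in\{0,\dots,b\}$ is the accumulated weight. There are two types of transitions:

- An arc $(i,i')\in A$ with $i'\in U$, $\phi(i')\notin C$ and $a+w_{i'}\le b$ leads to $(i',C\cup\{\phi(i')\},a+w_{i'})$.
- An arc $(i,n+1)\in A$ leads to $(n+1,C,a)$.

The source is $(0,\emptyset,0)$ if $s=0$, and $(s,\{\phi(s)\},w_s)$ otherwise. The sink is $(f,\{1,\dots,j\},b)$. Delete all states that lie on no path from source to sink.

The network is acyclic and has at most $|A|2^j(b+1)$ arcs. Its paths from source to sink correspond to the paths of the class whose customers have distinct colors. Hence every path of the class occurs in at least one network.

Take a nonnegative flow from source to sink in each network. Map these flows to their total value and their total flow on each arc of $A$. By flow decomposition, the image is the required cone. The only inequalities are the nonnegativity constraints. $\square$

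**Proposition 8.** *For every integer $t\ge2$ there is a linear formulation $F_t$ of size $2^{O(k)}n^{t+3}$ such that $(1-1/t)z_{SP}\le z_{F_t}\le z_{SP}$ on all metric instances. For unit demands, $z_{F_t}=z_{SP}$.*

*Proof.* Number the customers so that $q_1\ge\dots\ge q_n$. Consider a set $H$ of $t$ customers with total demand $q(H)\le Q$, and let $g$ be its largest index. Define
$$U_H=H\cup\{i\in N':i>g\},\qquad w_i=\begin{cases}0& i\in H,\\ \lfloor kq_i/q_g\rfloor& i>g.\end{cases}$$
An *$H$-path* is an elementary path from $0$ to $n+1$ with between one and $k$ customers, all in $U_H$, whose total weight is at most $k(Q-q(H))/q_g$.

The formulation $F_t$ assigns nonnegative values to all $H$-paths, over all such $H$, and to all routes with fewer than $t$ customers. It requires that the total flow into each customer is one.

We first bound the size. Each weight is at most $k$, so an $H$-path has weight at most $k^2$. For fixed $H$, the $H$-paths therefore form at most $k(k^2+1)$ path classes, each of which we represent by Lemma 14. There are at most $n^t$ sets $H$ and at most $n^t$ routes with fewer than $t$ customers. The total size is $2^{O(k)}n^{t+3}$.

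A route with at least $t$ customers is an $H$-path for the set $H$ of its $t$ lowest-numbered customers. Hence $F_t$ admits all routes, and $z_{F_t}\le z_{SP}$. For unit demands, every $H$-path has at most $k\le Q$ customers and is a route, so equality holds.

For general demands, let $P$ be an $H$-path. Its customers outside $H$ satisfy $q_i\le(w_i+1)q_g/k$. There are at most $k$ of them, so their total demand is at most $Q-q(H)+q_g$.

For $i\in H$, let $P^{-i}$ be the path $P$ with customer $i$ skipped, and $P^{-i}=P$ if $i$ is not on $P$. Since $q_i\ge q_g$, the demand of $P^{-i}$ is at most
$$(q(H)-q_i)+(Q-q(H)+q_g)\le Q.$$
By the triangle inequality, $P^{-i}$ costs no more than $P$.

In an optimal solution of $F_t$, replace each $H$-path $P$ with value $x_P$ by the $t$ paths $P^{-i}$, each with value $x_P/(t-1)$. Discard paths without customers. Every customer of $P$ lies on at least $t-1$ of these paths. We obtain routes that cover each customer at least once, at cost at most $\frac{t}{t-1}z_{F_t}$.

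If a customer is covered more than once, skip it on a suitable fraction of its routes. This does not increase the cost or change the coverage of other customers. Doing so for each customer gives a feasible solution of (1), and hence $z_{SP}\le\frac{t}{t-1}z_{F_t}$. $\square$

## C Proof of Proposition 9

**Proposition 9.** *For every $p\ge1$ there is a linear formulation of size $2^{O(p)}n^5Q^2$ whose bound equals $z_p$ on all instances.*

*Proof.* The path $0\to n+1$ does not affect $z_p$, so we omit it. Take $U=N'$ and $w=q$. The endpoints and the number of customers of a path determine its number of arcs. The paths of all $p$-steps are therefore partitioned into path classes $\sigma=(s_\sigma,f_\sigma,j_\sigma,b_\sigma)$ with $j_\sigma\le p+1$ and $1\le b_\sigma\le Q$. There are at most $(n+2)^2(p+1)Q$ classes.

For each class, let $(X_\sigma,\theta^\sigma)$ range over the cone of Lemma 14, and add a variable $D_\sigma$ with
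$$0\le D_\sigma\le(Q-b_\sigma)X_\sigma.$$
Impose (2) on $\theta=\sum_\sigma\theta^\sigma$. For every customer $i$, also impose
$$\sum_{\sigma:s_\sigma=i}X_\sigma=\sum_{\sigma:f_\sigma=i}X_\sigma,\qquad
\sum_{\sigma:s_\sigma=i}(D_\sigma+q_iX_\sigma)=\sum_{\sigma:f_\sigma=i}(D_\sigma+b_\sigma X_\sigma).$$
By Lemma 14, the size is $2^{O(p)}n^5Q^2$.

Given a solution of (2)–(4), let $X_\sigma$, $\theta^\sigma$ and $D_\sigma$ be the sums of $x_r$, of the arc flows and of $d_rx_r$ over the $p$-steps of class $\sigma$. This is a feasible solution with the same $\theta$.

Conversely, take a feasible solution of the new formulation. If $X_\sigma=0$, then $\theta^\sigma=0$ and $D_\sigma=0$. Otherwise, decompose $(X_\sigma,\theta^\sigma)$ into paths of the class, and give each of them the prior demand $D_\sigma/X_\sigma\in[0,Q-b_\sigma]$. The resulting $p$-steps satisfy (2)–(4) and have the same $\theta$. The two bounds are therefore equal. $\square$
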